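# Fair Division of Chores with Generalized Assignment Constraints: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of chores among agents with budgets when both the size and the disutility of a chore depend on who performs it. Sizes and disutilities are positive and additive, and leftover chores go to a housekeeper with her own positive additive disutility. We show that the fairness attainable in the worst case is determined by the *spread* $\Delta$: the largest ratio between one agent's disutilities per unit of size for two chores.

For every $k\ge1$, a feasible $(1+1/k)\Delta$-EF$k$ allocation exists. A feasible $(1+\varepsilon)\Delta$-EF$k$ allocation with $k=O(1/\varepsilon)$ can be computed in time polynomial in the input size and $1/\varepsilon$. Conversely, with sufficiently many agents, no factor below $\Delta$ can be guaranteed for any $k$.

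If each agent may exceed her budget by one chore, a $\Delta$-EF1 allocation exists in which the housekeeper's disutility is no higher than in any feasible allocation. When $\Delta=1$, this allocation is EF1 and fractionally Pareto optimal, which extends Mahara's theorem to agents with budgets. For divisible chores, the optimal factor is exactly $\Delta$.

## 1 Introduction

Noor, Pavel and Ren share a flat, and each has a few hours a week for housework. Whatever they cannot do is left to a paid cleaner. Noor cooks quickly but is slow at repairs, Pavel is the reverse, and Ren would rather spend an hour ironing than forty minutes cleaning the oven. They thus disagree both on how long the chores take and on how unpleasant they are. How fairly can they divide the work?

Elkind, Igarashi and Teh [8] proposed a model for such questions. An agent is envious if some part of her bundle fits into another agent's budget and is worse than that agent's entire bundle. The same test is applied to a *housekeeper*, who receives the unallocated chores. For objective sizes and disutilities, they proved that EFX allocations exist and that EF2 allocations can be found efficiently. The first direction they left open is that of subjective sizes or disutilities, known as *generalized assignment constraints*. For goods, this generalization does not affect the existence of fair allocations [2]. We show that for chores it does, and we determine by how much.

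### 1.1 Our Contributions

The *density* of a chore for an agent is its disutility divided by its size. The *spread* $\Delta$ is the largest ratio between two densities of the same agent. This parameter does not limit how much agents differ from one another. In particular, $\Delta=1$ means that each agent dislikes a chore in proportion to the time it takes *her*. With large budgets, this case already includes all unconstrained instances with positive additive disutilities.

In Section 3, we prove that a feasible $(1+1/k)\Delta$-EF$k$ allocation exists for every $k\ge1$ and any number of agents (Theorem 1). If agents may exceed their budgets by one chore, the guarantee becomes $\Delta$-EF1, and the housekeeper is at least as well off as in every feasible allocation. For $\Delta=1$, this allocation is also fractionally Pareto optimal (Theorem 2). Both theorems follow from a lemma that builds the rounding step into a fixed-point argument.

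In Section 4, we compute a feasible $(1+\varepsilon)\Delta$-EF$k$ allocation with $k=O(1/\varepsilon)$ in time polynomial in the input size and $1/\varepsilon$ (Theorem 3). The value of $k$ does not depend on the instance.

Section 5 gives the matching lower bound. For every $1\le\alpha<\Delta$ and every $k$, some instance of spread $\Delta$ has no $\alpha$-EF$k$ allocation, even if budgets may be exceeded by one chore (Theorem 4). Section 6 shows that the optimal factor for divisible chores is exactly $\Delta$ (Theorem 5).

For indivisible chores and strict budgets, then, every factor above $\Delta$ can be guaranteed with a constant number of removals, and no factor below $\Delta$ can. We do not settle the factor $\Delta$ itself in that case.

### 1.2 Related Work

Budget constraints for goods were introduced by Wu, Li and Gan [17]. Barman et al. computed EF2 allocations for identical valuations [1] and proved that EFX allocations exist under generalized assignment constraints [2]. EF1 allocations of goods can now be computed in polynomial time, as shown by Hu, Mei and Zhang [10] for objective sizes and by Lim and Teh [12] for subjective sizes.

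If everyone, including the housekeeper, has the same disutility function, the EF1 condition for chores coincides with the one for goods, so these algorithms apply. Otherwise the problems differ. For goods, the envious agent supplies both the valuation and the budget in a comparison. For chores, she supplies the disutility, while the *envied* agent supplies the sizes and the budget. We know of no earlier guarantee for chores when sizes and disutilities are both subjective.

Without budgets, Mahara [13] proved that an EF1 and fractionally Pareto optimal allocation of chores always exists, by combining a fixed-point argument over agent weights with a reallocation procedure. Shah [15] showed that finding one is PPAD-complete. For positive disutilities, Theorem 2 contains Mahara's theorem and inherits this hardness. We follow Mahara in seeking a fixed point over weights after a generic perturbation. Top-down rounding of a forest appears in [3, 11].

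Our truncation of expensive chores follows the earning restrictions of Garg, Murhekar and Qin [9]. Murhekar [14] gave an approximation scheme for their equilibria under equal earning requirements. In our setting, the requirements are unequal and depend on the prices. Our algorithm increases a product while staying outside the feasible region, an idea used by Boodaghians, Chaudhury and Mehta [5] to approximate the competitive divisions of Bogomolnaia et al. [4].

Finally, Shmoys and Tardos [16] showed how to match the optimal cost of an assignment while exceeding each capacity by one job. Theorem 2 adds fairness to an existence statement of this form, with the housekeeper's disutility as the cost.

## 2 Preliminaries

There is a set $[n]=\{1,\dots,n\}$ of *agents* and a finite set $C$ of *chores*. Agent $i$ has a *budget* $B_i>0$ and, for each chore $c$, a *size* $s_i(c)>0$ and a *disutility* $d_i(c)>0$. The housekeeper has index $n+1$, disutilities $d_{n+1}(c)>0$, and no budget. She is not counted as an agent, but it is convenient to write $s_{n+1}=d_{n+1}$. All these functions are additive. The *spread* is
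$$\Delta=\max_{i\in[n]}\ \max_{c,c'\in C}\ \frac{d_i(c)/s_i(c)}{d_i(c')/s_i(c')}.$$
In Section 4, the input consists of rational numbers encoded in binary.

### 2.1 Indivisible Chores

An *allocation* $\mathcal A=(A_1,\dots,A_{n+1})$ is a partition of $C$. We write $s_i^{-k}(S)$ for the size of $S$ after removing its $k$ largest chores according to $s_i$; this is $0$ if $|S|\le k$.

A bundle $S$ is *feasible* for agent $i$ if $s_i(S)\le B_i$. It is *nearly feasible* if $s_i^{-1}(S)\le B_i$ and $s_i(c)\le B_i$ for all $c\in S$. An allocation is (nearly) feasible if every agent's bundle is (nearly) feasible for her.

**Definition 1 ($\alpha$-EF$k$).** Let $\alpha\ge1$. An allocation is *$\alpha$-envy-free up to $k$ chores* if, for all $i\in[n+1]$, $j\in[n]$ and $S\subseteq A_i$ with $s_j(S)\le B_j$, there is a set $S'\subseteq S$ with $|S'|\le k$ and
$$d_i(S\setminus S')\le\alpha\, d_i(A_j).$$

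For $\alpha=1$ and objective sizes and disutilities, this is the EF$k$ notion of [8].

### 2.2 Divisible Chores

A *fractional allocation* $\mathcal X=(X_1,\dots,X_{n+1})$ gives a share $x_{ic}\ge0$ of chore $c$ to each $i\in[n+1]$, with $\sum_i x_{ic}=1$. Sizes and disutilities extend linearly. It is *feasible* if $s_i(X_i)\le B_i$ for all agents. It is *$\alpha$-EF* if $d_i(Y)\le\alpha\, d_i(X_j)$ whenever $i\in[n+1]$, $j\in[n]$, $0\le Y\le X_i$ and $s_j(Y)\le B_j$.

One fractional allocation *dominates* another if it gives every $i\in[n+1]$ weakly lower disutility, and some $i$ strictly lower disutility. An allocation of indivisible chores is *fractionally Pareto optimal (fPO)* if it is not dominated by any $\mathcal X$ that has $x_{ic}=0$ whenever $s_i(c)>B_i$. These competitors include all nearly feasible allocations.

### 2.3 Discussion of the Model

As noted in [8], there is no canonical disutility for the housekeeper when the agents disagree. Our positive results hold for every choice of $d_{n+1}$, such as the market fee for each chore, and $d_{n+1}$ does not enter the definition of $\Delta$. Our lower bound holds for a housekeeper who simply counts chores.

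The factor $\Delta$ is a worst-case bound. Particular families, including the objective instances of [8], admit exact fairness despite a large spread.

For the positive results, it suffices to compare sizes.

**Lemma 1.** *If an allocation is $\alpha$-EF$k$ when each $d_i$ is replaced by $s_i$, then it is $\alpha\Delta$-EF$k$ in the original instance. The analogous statement holds for $\alpha$-EF fractional allocations.*

*Proof.* The housekeeper's comparisons are unchanged. If $\rho$ is the smallest density of agent $i$ and $s_i(S)\le\alpha s_i(A_j)$, then $d_i(S)\le\Delta\rho\, s_i(S)\le\alpha\Delta\rho\, s_i(A_j)\le\alpha\Delta\, d_i(A_j)$. $\square$

## 3 Existence of Fair Allocations for Indivisible Chores

We use a market in which each agent $i$ bids for a set $C_i\subseteq C$ of *eligible* chores. The housekeeper bids for $C_{n+1}=C$. Given positive *wages* $w_1,\dots,w_n$ and $w_{n+1}=1$, the *price* of a chore is its lowest bid:
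$$p(c)=\min\{w_is_i(c): i\in[n+1],\ c\in C_i\}.$$
An integral or fractional allocation is *supported* by $w$ if every chore goes only to bidders who attain this minimum.

### 3.1 A Fixed-Point Lemma

Let $W=[a,b]^n$, where $0<a<b$ and $b\,s_i(c)>s_{n+1}(c)$ for all $i\in[n]$ and $c\in C$. Suppose that, for each agent $i$ and each $w\in W$, some subsets of $C_i$ are declared *light* and some are declared *heavy*.

**Lemma 2.** *Assume the following for every agent $i$.*

1. *For each $S\subseteq C_i$, the set of $w$ at which $S$ is light is open in $W$, and so is the set at which $S$ is heavy.*
2. *If $S$ is heavy and $S'$ is light at the same $w$, then $|S\setminus S'|\ge2$.*
3. *The empty set is never heavy, and no set is light when $w_i=a$.*

*Then some $w\in W$ supports an allocation in which no agent's bundle is light or heavy.*

*Proof.* Consider the bipartite graph joining each chore to its lowest bidders. We first assume that this graph is a forest for every $w$.

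By condition 1, there are continuous functions $\varphi_{i,S},\psi_{i,S}:W\to[0,1]$ that are positive exactly where $S$ is heavy and light for $i$, respectively. Write $t^+=\max\{t,0\}$. For a fractional allocation $\mathcal X$, define
$$h_i(w,\mathcal X)=\sum_{S\subseteq C_i}\varphi_{i,S}(w)\Big(1-\sum_{c\in S}(1-x_{ic})\Big)^{+},$$
$$g_i(w,\mathcal X)=\sum_{S\subseteq C_i}\psi_{i,S}(w)\Big(1-\sum_{c\notin S}x_{ic}\Big)^{+}.$$
These quantities are never both positive. Otherwise, some heavy $S$ and light $S'$ would satisfy
$$\sum_{c\in S}(1-x_{ic})+\sum_{c\notin S'}x_{ic}<2.$$
Each chore in $S\setminus S'$ contributes $1$ to the left-hand side, so this contradicts condition 2.

Map $(w,\mathcal X)$ to the set of pairs $(w',\mathcal X')$ in which $w'_i$ is the point of $[a,b]$ nearest to $w_i+h_i-g_i$, and $\mathcal X'$ is supported by $w$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(w,\mathcal X)$.

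Suppose that $h_i>0$ at this point. Then $g_i=0$, so $w_i=b$. The housekeeper underbids $i$ on every chore, so $X_i=0$ and $h_i=\varphi_{i,\emptyset}(w)=0$, a contradiction. Similarly, $g_i>0$ forces $w_i=a$, contradicting condition 3. Hence $h_i=g_i=0$ for every agent.

Let $I_i=\{c:x_{ic}=1\}$ and $J_i=\{c:x_{ic}>0\}$. Since $h_i=g_i=0$:

- neither $I_i$ nor any set $I_i\cup\{c\}$ with $c\in J_i\setminus I_i$ is heavy;
- neither $J_i$ nor any set $J_i\setminus\{c\}$ with $c\in J_i\setminus I_i$ is light.

We now round $\mathcal X$. Chores that are not shared stay with their owners. The pairs $(i,c)$ with $0<x_{ic}<1$ form a forest in which every shared chore has degree at least two. Root each tree at a member of $[n+1]$ and process it from the top down. Each member takes some of her child chores, and each chore she declines is given to one of that chore's children. The housekeeper declines all her child chores.

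Agent $i$ starts with $I_i$, together with her parent chore if it was given to her. This set is not heavy. Adding all her child chores would give $J_i$, possibly without the parent, which is not light. She adds child chores one at a time for as long as her bundle is light. The result is not light. It is also not heavy, since it is either the starting set or a light set plus one chore. This proves the lemma under the forest assumption.

In general, a cycle of lowest bids forces an equation $\prod_t s_{i_t}(c_t)=\prod_t s_{i_{t+1}}(c_t)$, which does not involve $w$. Arbitrarily small perturbations of the sizes violate all of these finitely many equations. Perturb the sizes in the bids only, keeping the light and heavy sets unchanged, and let the perturbation tend to zero. Along a subsequence, the allocation is constant and the wages converge. Being supported, not light and not heavy are closed conditions, so they hold in the limit. $\square$

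### 3.2 Wages for Agents with Budgets

We would like each agent to work until she either earns a common income or reaches a target size $T_i$. A single income level may not suffice, because a group of agents can run out of eligible chores. We therefore let the income level drop across large gaps in the wages. No chore held above such a gap is eligible for an agent below it.

**Proposition 1.** *Let $k\ge1$ be an integer, let $T_1,\dots,T_n>0$, and put $C_i=\{c:s_i(c)\le T_i/k\}$ for $i\in[n]$. There are positive wages $w$, an allocation $\mathcal A$ supported by $w$, and a set $F\subseteq[n]$ with the following properties.*

*(a) Every agent $i$ has $s_i^{-1}(A_i)\le T_i$.*

*(b) Every $j\in F$ has $s_j(A_j)\ge T_j$. If $i\in F\cup\{n+1\}$ and $j\in[n]\setminus F$, then $A_i\cap C_j=\emptyset$.*

*(c) For all $i\in[n+1]$ and $j\in[n]$, at least one of the following holds:*
$$\text{(c1) } A_i\cap C_j=\emptyset,\qquad \text{(c2) } s_i^{-k}(A_i)\le s_i(A_j),\qquad \text{(c3) } w_jT_j\le w_is_i(A_j).$$

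*Proof.* Choose $R>1$ larger than every ratio $s_i(c)/s_j(c)$ with $i,j\in[n+1]$. Put $a=(2R)^{-n}$, $b=R$ and $K=R\max_iT_i$. Fix a continuous non-increasing function $\theta$ that equals $K$ on $[1,R]$ and $0$ on $[2R,\infty)$.

For $w\in[a,b]^n$ and $i\in[n+1]$, sort the $n+1$ numbers $\max\{w_j,w_i\}$, $j\in[n+1]$, in non-decreasing order. Let $G_i$ be the largest ratio of a term to its predecessor. Thus $G_i$ is the largest gap between consecutive wages that are at least $w_i$, and it is continuous in $w$. Note that $G_{n+1}\le R$. For each agent, define
$$e_i=\min\{\theta(G_i),\,w_iT_i\},\qquad \tau_i=e_i/w_i\le T_i.$$
Declare $S\subseteq C_i$ to be

- *light* if $\sum_{c\in S}\min\{s_i(c),\tau_i/k\}<\tau_i$;
- *heavy* if $s_i^{-k}(S)>\tau_i$ or $s_i^{-1}(S)>T_i$.

We check the conditions of Lemma 2. Condition 1 follows from continuity. The empty set is not heavy. If $w_i=a$, the $n$ ratios defining $G_i$ have product at least $(2R)^n$. Then $G_i\ge2R$ and $\tau_i=0$, so no set is light. This gives condition 3.

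Subsets of light sets are light. For condition 2, it therefore suffices to show that a set $S''$ obtained from a heavy set $S$ by at most one removal is not light.

- Suppose that $s_i^{-1}(S)>T_i$. Then $s_i(S'')>T_i$. Every $c\in C_i$ satisfies $\min\{s_i(c),\tau_i/k\}\ge(\tau_i/T_i)s_i(c)$, so $S''$ is not light.
- Suppose that $s_i^{-k}(S)>\tau_i$. If $S''$ has at least $k$ chores larger than $\tau_i/k$, it is not light. Otherwise, deleting these chores leaves a set obtained from $S$ by at most $k$ removals. Its size exceeds $\tau_i$, and none of its sizes is truncated. Again, $S''$ is not light.

Let $w$ and $\mathcal A$ be given by Lemma 2. Since no bundle is heavy, (a) holds and $s_i^{-k}(A_i)\le\tau_i$. Since no bundle is light,
$$\sum_{c\in A_j}\min\{p(c),e_j/k\}\ge e_j\qquad\text{for all }j\in[n].\tag{1}$$

Next, we claim that
$$G_j>\max\{G_i,R\}\quad\Longrightarrow\quad A_i\cap C_j=\emptyset.\tag{2}$$
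Let $v<v'$ be consecutive wages with $v\ge w_j$ and $v'/v=G_j$. This gap does not count towards $G_i$, so $v<w_i$ and hence $v'\le w_i$. Thus $w_i>Rw_j$, and $j$ strictly underbids $i$ on every chore of $C_j$. This proves (2).

Put $F=\{j\in[n]:G_j\le R\}$. For $j\in F$, we have $\theta(G_j)=K\ge w_jT_j$, so $e_j=w_jT_j$. Property (b) now follows from (1) and (2).

For (c), assume that (c1) fails. If $i=n+1$, then $j\in F$ and $s_{n+1}(A_j)\ge p(A_j)\ge w_jT_j$, which is (c3).

Now let $i$ be an agent. By (2), $\theta(G_j)\ge\theta(G_i)$. Every chore satisfies $w_is_i(c)\ge\min\{p(c),e_i/k\}$: an eligible chore has $w_is_i(c)\ge p(c)$, and any other has $w_is_i(c)>w_iT_i/k\ge e_i/k$. Let $e=\min\{e_i,e_j\}$. If $e>0$, then (1) gives
$$w_is_i(A_j)\ge\sum_{c\in A_j}\min\{p(c),e/k\}\ge\frac e{e_j}\sum_{c\in A_j}\min\{p(c),e_j/k\}\ge e.$$
The same bound is trivial if $e=0$.

If $e_i\le e_j$, we obtain $s_i(A_j)\ge\tau_i\ge s_i^{-k}(A_i)$, which is (c2). Otherwise, $e_j<e_i\le\theta(G_i)\le\theta(G_j)$. Hence $e=e_j=w_jT_j$, and (c3) holds. $\square$

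### 3.3 Fairness Guarantees

We first choose targets slightly below the budgets.

**Theorem 1.** *For every integer $k\ge1$, every instance of spread $\Delta$ has a feasible $(1+1/k)\Delta$-EF$k$ allocation.*

*Proof.* Apply Proposition 1 with $T_i=kB_i/(k+1)$. By (a), $s_i(A_i)\le T_i+T_i/k=B_i$, so the allocation is feasible.

Consider $S\subseteq A_i$ with $s_j(S)\le B_j$. Each chore outside $C_j$ has size greater than $B_j/(k+1)$ for $j$, so $|S\setminus C_j|\le k$. In case (c1), we can remove all of $S$. In case (c2), we have $s_i^{-k}(S)\le s_i^{-k}(A_i)\le s_i(A_j)$. In case (c3), we remove $S\setminus C_j$ and obtain
$$w_is_i(S\cap C_j)=p(S\cap C_j)\le w_js_j(S\cap C_j)\le w_jB_j\le\Big(1+\frac1k\Big)w_is_i(A_j).$$
Lemma 1 completes the proof. $\square$

Taking the budgets themselves as targets removes the additional factor.

**Theorem 2.** *Every instance of spread $\Delta$ has a nearly feasible allocation $\mathcal A$ such that:*

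1. *$\mathcal A$ is $\Delta$-EF1, even if Definition 1 ranges over all sets $S\subseteq A_i$ that are nearly feasible for $j$;*
2. *$d_{n+1}(A_{n+1})\le d_{n+1}(A'_{n+1})$ for every feasible allocation $\mathcal A'$;*
3. *if $\Delta=1$, then $\mathcal A$ is fPO.*

*Proof.* Apply Proposition 1 with $k=1$ and $T_i=B_i$. Near feasibility follows from (a) and $A_i\subseteq C_i$.

Let $S\subseteq A_i$ be nonempty and nearly feasible for $j$. Then $S\subseteq C_j$, so (c1) fails. In case (c2), $s_i^{-1}(S)\le s_i(A_j)$. In case (c3), let $S_0$ be $S$ without its largest chore according to $s_j$. Then
$$w_is_i(S_0)=p(S_0)\le w_js_j(S_0)\le w_jB_j\le w_is_i(A_j).$$
The calculation in Lemma 1 gives the first claim.

For the second claim, let $D$ be the union of the bundles $A_i$ with $i\in F\cup\{n+1\}$. By (b), no chore of $D$ fits the budget of an agent outside $F$. A feasible $\mathcal A'$ must therefore also assign $D$ within $F\cup\{n+1\}$, and $A'_j\subseteq C_j$ for all $j$. Consequently,
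$$d_{n+1}(A_{n+1})+\sum_{j\in F}w_jB_j\ \le\ p(D)\ \le\ d_{n+1}(A'_{n+1})+\sum_{j\in F}w_jB_j.\tag{3}$$

Finally, $\mathcal A$ minimizes $\sum_{i\in[n+1]}w_is_i(X_i)$ over all fractional allocations that respect eligibility. If $\Delta=1$, this is a sum of disutilities with positive weights, so $\mathcal A$ is fPO. $\square$

If $d_i=s_i$ and $B_i\ge s_i(C)$ for all agents, the second claim leaves the housekeeper with nothing. Theorem 2 then gives a complete EF1 and fPO allocation in the usual sense, recovering Mahara's theorem [13] for positive disutilities.

*Remark 1.* The extra chore is needed if fPO is required. Fix $\alpha$ and $k$, and take one agent with budget $1$ and $d_1=s_1$. Describe each chore by the pair $(s_1,d_2)$. There is one chore $(\xi,3\xi)$, one chore $(1,2)$, and there are $2k$ chores $(\frac1{2k},\frac1{2k})$.

In an fPO allocation, if the agent holds a chore, she holds every chore with a higher ratio $d_2/s_1$. Otherwise, exchanging fractions of equal size would help the housekeeper. Hence a feasible fPO allocation gives the agent at most the first chore. For $\xi<1/(6\alpha)$, the $2k$ small chores witness a violation of $\alpha$-EF$k$.

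## 4 Computing Fair Allocations for Indivisible Chores

The fixed-point argument does not give an efficient algorithm. We now obtain the trade-off of Theorem 1, up to a constant factor in $k$, by solving a sequence of linear programs.

**Theorem 3.** *Given an instance of spread $\Delta$ and a rational $\varepsilon\in(0,1]$, a feasible $(1+\varepsilon)\Delta$-EF$k$ allocation with $k=2\lceil20/\varepsilon\rceil+5$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

Throughout this section, put
$$q=\lceil20/\varepsilon\rceil,\qquad\delta=1/q,\qquad T_i=\frac{B_i}{1+5\delta},\qquad C_i=\{c:s_i(c)\le\delta T_i\},$$
and $C_{n+1}=C$. We split the instance into fractional markets, called layers, and then round each of them.

### 4.1 Plans and Layers

Let $M\subseteq[n+1]$ and $D\subseteq C$. A *plan* for $(M,D)$ consists of numbers $x_{ic},z_{ic}\ge0$, for $i\in M$ and $c\in C_i\cap D$, such that $\sum_i(x_{ic}+z_{ic})=1$ for every $c\in D$. We require $z_{n+1,c}=0$. Given a positive *quota* $\tau_i$ for each agent, define
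$$f_i=\frac1{\tau_i}\sum_cs_i(c)x_{ic},\qquad\ell_i=f_i+\delta\sum_cz_{ic}.$$
Thus a chore counts towards the *load* $\ell_i$ either by its size or at the flat rate $\delta$.

For $M\subseteq[n]$, a quota vector is *sufficient* if some plan has $\ell_i\le1$ for all $i\in M$. Sufficiency can be tested by linear programming, and increasing the quotas preserves it.

**Definition 2 (Layer).** A *layer* is a pair $(U,D)$ with a plan, prices $p(c)$ for $c\in D$, and positive numbers $w_i,e_i,\tau_i$ for the agents in $U$. We set $w_{n+1}=1$ and $e_{n+1}=\infty$, and require the following.

- **(L1)** For $i\in U$ and $c\in C_i\cap D$, we have $p(c)\le w_is_i(c)$, with equality if $x_{ic}>0$. We also have $p(c)\le\delta e_i$, with equality if $z_{ic}>0$.
- **(L2)** Each agent $i\in U$ has $|\ell_i-1|\le\delta$, $e_i\le w_i\tau_i$ and $\tau_i\le(1+\delta)T_i$.
- **(L3)** Let $i\in U$, let $j\in U$ be an agent, and put $e=\min\{e_i,e_j\}$. Either $w_jT_j\le e$, or $i$ is an agent and $w_i\tau_if_i\le(1+3\delta)e$.

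**Lemma 3.** *In time polynomial in the input size and $q$, one can partition $[n+1]$ and $C$ into layers $(U_1,D_1),\dots,(U_r,D_r)$ and a possibly empty remainder $(U_{r+1},D_{r+1})$ such that:*

1. *the housekeeper belongs to $U_1$;*
2. *$D_t\cap C_j=\emptyset$ whenever $j\in U_{t'}$ and $t'>t$;*
3. *$D_{r+1}$ can be efficiently allocated to $U_{r+1}$ so that each agent gets at most $q$ chores, all eligible for her.*

### 4.2 Computing the Layers

We prove Lemma 3. Let $\eta=\delta/(16n^2)$ and $\kappa=4n\eta=\delta/(4n)$. Let $\sigma$ be the smallest of all sizes and targets.

**The first layer.** Minimize $s_{n+1}(X_{n+1})$ over fractional allocations that respect eligibility and satisfy $s_i(X_i)\le T_i$ for all agents. Let $w_i\ge0$ be optimal dual multipliers of these constraints. By complementary slackness, each chore goes only to its lowest bidders, and $w_i>0$ implies $s_i(X_i)=T_i$.

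Let $U_1$ consist of the housekeeper and the agents with $w_i>0$. Let $D_1$ consist of the chores that are eligible for nobody outside $U_1$. Every other chore has a zero bid, so it is assigned entirely outside $U_1$.

Take $z=0$, $\tau_i=T_i$ and $e_i=w_iT_i$, with the lowest bids as prices. Each agent in $U_1$ has $f_i=\ell_i=1$, and $w_is_i(c)\le\delta e_i$ on $C_i$. Hence (L1)–(L3) hold. Moreover, the targets $T_i$ form a sufficient quota vector for the remaining agents and chores.

**The later layers.** We maintain the remaining pair $(M,D)$ and a sufficient vector $u$ with $u_i\ge T_i$, starting from $u=T$.

Suppose first that $(\sigma,\dots,\sigma)$ is sufficient. Since $s_i(c)/\sigma\ge\delta$, there is a fractional assignment with at most $q$ eligible chores per agent. A maximum flow gives an integral one, and we take $(M,D)$ as the remainder.

Otherwise, we run Algorithm 1, which maintains an insufficient vector $\tau$. By linear programming duality, we can compute $y\ge0$ such that
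$$\sum_{i\in M}y_i(\ell_i-1)>0\qquad\text{for every plan.}\tag{4}$$
After $y$ is scaled in line 4, call agent $i$ *rich* if $y_i\ge1$ and *poor* otherwise. Consider the zero-sum game with payoff
$$\Phi=\sum_{i\in M}e_i(\ell_i-1)+\sum_{i\in M}\nu_i(y_if_i-1-\delta).$$
The minimizer chooses a plan. The maximizer chooses

- $e_i\in[(1-\eta)y_i,(1+\eta)y_i]$ and $\nu_i\in[0,\eta]$ for rich agents;
- $e_i\in[0,1+\eta]$ and $\nu_i=0$ for poor agents.

The payoff is affine in each player's choice, so a saddle point can be computed by linear programming.

> **Algorithm 1: NextLayer**
>
> 1. Set $\tau\leftarrow(\sigma,\dots,\sigma)$.
> 2. Compute $y$ satisfying (4). Among agents with $\tau_j<u_j$, choose $j$ minimizing $y_j$.
> 3. If $y_j=0$, multiply $\tau_j$ by $1+\kappa$ and go to line 7.
> 4. Scale $y$ so that $y_j=1$. Compute a saddle point of $\Phi$, with value $V$.
> 5. If $V\le\eta\delta$, return $\tau$, $y$ and the saddle point.
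> 6. Put $\Lambda=\eta\delta+(1+\delta)\sum_i\nu_i$. Divide $\tau_i$ by $1+\nu_iy_i/e_i$ for each rich $i$. Then multiply $\tau_j$ by $1+\Lambda/e_j$.
> 7. Round each $\tau_i$ down to $\lceil\log_2(32n/(\eta\delta))\rceil$ significant binary digits, and go to line 2.

Agent $j$ exists as long as $\tau$ is insufficient, because $u$ is sufficient. By the choice of $j$, every poor agent has $\tau_i\ge u_i\ge T_i$.

**Claim 1.** *Each iteration that does not return keeps $\tau$ insufficient, preserves $\tau\le(1+\kappa)u$, and increases $\sum_i\ln\tau_i$ by at least $\eta\delta/4$.*

*Proof.* In line 3, inequality (4) is unaffected, and the sum increases by $\ln(1+\kappa)\ge\eta\delta/2$.

For line 6, put $\nu=\sum_i\nu_i$, and let $\ell'_i$ denote loads after the divisions but before the multiplication. Every plan satisfies
$$\sum_ie_i(\ell'_i-1)=\sum_ie_i(\ell_i-1)+\sum_i\nu_iy_if_i\ge V+(1+\delta)\nu>\Lambda.$$
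If the final quotas were sufficient, some plan would have $\ell'_i\le1$ for $i\ne j$ and $\ell'_j\le1+\Lambda/e_j$. This contradicts the inequality above.

We have $\Lambda\le3n\eta$ and $|e_j-1|\le\eta$. Hence $\Lambda/e_j\le\kappa$. Only $\tau_j$ can increase, and it was below $u_j$, so the upper bound is preserved.

Also, $e_j+\Lambda\le1+\delta/4$. Using $t/(1+t)\le\ln(1+t)\le t$, the sum of logarithms increases by at least
$$\frac{\eta\delta+(1+\delta)\nu}{1+\delta/4}-\frac{\nu}{1-\eta}\ge\frac{\eta\delta}2,$$
since $(1+\delta)(1-\eta)\ge1+\delta/4$. Finally, line 7 preserves insufficiency and loses at most $\eta\delta/4$. $\square$

We will see that each call removes at least one agent, and that its final quotas serve as the next vector $u$. All quotas are therefore at most $(1+\kappa)^nT_i\le(1+\delta)T_i$.

By Claim 1, a call takes at most $1+\frac4{\eta\delta}\sum_i\ln(2T_i/\sigma)$ iterations. The product of the quotas never decreases and each quota is bounded above, so $|\log\tau_i|$ is polynomially bounded. Line 7 thus keeps all encoding lengths polynomial.

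It remains to extract a layer from the output. Put
$$U=\{i\in M:e_i>0\},\qquad w_i=\frac{e_i+\nu_iy_i}{\tau_i},\qquad D'=D\cap\bigcup_{i\in M\setminus U}C_i.$$
All rich agents, including $j$, belong to $U$.

**Claim 2.** *The pair $(U,D\setminus D')$ is a layer, and $\tau$ restricted to $M\setminus U$ is sufficient for $(M\setminus U,D')$.*

*Proof.* Maximizing $\Phi$ against the returned plan gives
$$V=\sum_{i\text{ rich}}\Big(y_i(\ell_i-1)+\eta y_i|\ell_i-1|+\eta(y_if_i-1-\delta)^+\Big)+\sum_{i\text{ poor}}(1+\eta)(\ell_i-1)^+.$$
For a poor agent, $(\ell_i-1)^+\ge y_i(\ell_i-1)$. Combining this with (4) and $V\le\eta\delta$ yields
$$\sum_{i\text{ rich}}\Big(y_i|\ell_i-1|+(y_if_i-1-\delta)^+\Big)+\sum_{i\text{ poor}}(\ell_i-1)^+\le\delta.\tag{5}$$
Since the maximizer plays a best response, a poor agent has $\ell_i\ge1$ if $e_i>0$, and $\ell_i\le1$ if $e_i=0$. Together with (5), the definition of $w_i$ and the bound on the quotas, this proves (L2).

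The coefficients of $x_{ic}$ and $z_{ic}$ in $\Phi$ are $w_is_i(c)$ and $\delta e_i$. Let $p(c)$ be the smallest coefficient associated with $c$. An optimal plan uses only variables attaining this minimum, which proves (L1).

Chores in $D'$ have price zero, so they are assigned entirely to $M\setminus U$. The other chores are assigned entirely to $U$, by eligibility. The plan therefore splits into two plans, and the one for $(M\setminus U,D')$ has all loads at most $1$.

For (L3), every $i\in U$ satisfies
$$w_i\tau_if_i\le\frac{1+\delta}{1-\eta}\,e_i\le(1+3\delta)e_i.$$
This settles comparisons in which $e_i$ is the minimum. Suppose instead that the minimum is $e_{i'}$, for another agent $i'\in U$. If $i'$ is poor, then $e_{i'}=w_{i'}\tau_{i'}\ge w_{i'}T_{i'}$. If $i'$ is rich, then $e_{i'}\ge1-\eta$. Whether $i$ is rich or poor, (5) then gives
$$w_i\tau_if_i\le(1+2\eta)(1+2\delta)\le(1+3\delta)(1-\eta)\le(1+3\delta)e_{i'}.\qquad\square$$

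Agents in $M\setminus U$ are poor, so their quotas are at least their targets. We may thus continue with $(M\setminus U,D')$ and $u=\tau$. The definitions of $D_1$ and $D'$ give the required separation between layers. This completes the proof of Lemma 3.

### 4.3 Rounding the Layers

We use a standard consequence of the integrality of network flows (see Budish et al. [6]). Suppose that chores are fractionally assigned to bins, and each bin has an ordering of the chores. Then one can efficiently find an integral assignment, using only positive entries, in which each bin's total from each prefix of its ordering is rounded up or down.

*Proof of Theorem 3.* Compute the decomposition of Lemma 3 and allocate the remainder as stated there. Its agents receive size at most $q\delta T_i\le B_i$.

In each layer, give every member $i$ one bin for her $x$-shares and one for her $z$-shares. Order both by non-increasing $s_i$ and round. Let $P_i$ and $Q_i$ be the resulting sets, and put $A_i=P_i\cup Q_i$. The housekeeper has $Q_{n+1}=\emptyset$.

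Fix an agent $i$ in a layer. For each $t>0$, the number of chores in $P_i$ of size at least $t$ is within $1$ of their fractional total. Integrating over $t$ gives
$$s_i^{-1}(P_i)\le\tau_if_i,\qquad|s_i(P_i)-\tau_if_i|\le\max_{c:\,x_{ic}>0}s_i(c)\le\min\{\delta T_i,\ \delta e_i/w_i\},$$
where an empty maximum is $0$. Also, $|Q_i|$ is a rounding of $\sum_cz_{ic}\le q+1$, so $|Q_i|\le q+1$. By (L2),
$$s_i(A_i)\le(1+\delta)T_i\ell_i+2\delta T_i\le(1+5\delta)T_i=B_i.$$
Thus the allocation is feasible. By (L1) and (L2), we also have
$$p(A_i)\ge e_i(\ell_i-2\delta)\ge(1-3\delta)e_i,\qquad p(c)\le\delta e_i\ \text{ for }c\in A_i.\tag{6}$$
In particular, $|A_i|\ge q-3$.

Now fix $i\in[n+1]$, $j\in[n]$ and $S\subseteq A_i$ with $s_j(S)\le B_j=(q+5)\delta T_j$. Then $|S\setminus C_j|\le q+4$. We treat the remainder as coming after all layers.

**Case 1: $i$ is in the remainder, or $j$ comes later than $i$.** Either $|S|\le q$ or $S\cap C_j=\emptyset$. We can remove all of $S$.

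**Case 2: $j$ is in an earlier layer than $i$.** Here $i$ is an agent and $A_j\cap C_i=\emptyset$. Hence $s_i(A_j)\ge(q-3)\delta T_i=(1-3\delta)T_i$, whereas $s_i(S)\le(1+5\delta)T_i$.

**Case 3: $i$ and $j$ are in the same layer.** Put $e=\min\{e_i,e_j\}$. A chore $c\in A_j$ that is eligible for $i$ has $w_is_i(c)\ge p(c)$. Any other has $w_is_i(c)>\delta w_iT_i\ge\delta e_i/(1+\delta)$. Since $p(c)\le\delta e_j$, in both cases
$$w_is_i(c)\ge\frac{e}{(1+\delta)e_j}\,p(c).$$
By (6), it follows that $w_is_i(A_j)\ge\frac{1-3\delta}{1+\delta}\,e$.

We now apply (L3). If $w_jT_j\le e$, remove from $S$ the chores in $Q_i$ and those outside $C_j$, at most $2q+5$ in total. The remaining set $S_0$ satisfies
$$w_is_i(S_0)=p(S_0)\le w_jB_j\le(1+5\delta)e.$$
Otherwise, remove the chores in $Q_i$ and the largest chore of $P_i$, at most $q+2$ in total. The remaining set satisfies $w_is_i(S_0)\le w_i\tau_if_i\le(1+3\delta)e$.

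In every case, at most $2q+5$ removals leave a set $S_0$ with
$$s_i(S_0)\le\frac{(1+5\delta)(1+\delta)}{1-3\delta}\,s_i(A_j)\le(1+\varepsilon)s_i(A_j),$$
because $\delta\le\varepsilon/20$. Lemma 1 completes the proof. $\square$

## 5 A Matching Lower Bound

Our constructions ignore the agents' disutilities and use only their sizes. We now show that, in the worst case, no other method gives a factor below $\Delta$.

The instance consists of chains of agents. In each chain, the housekeeper forces one type of chore on the first agent, who forces it on the second, and so on. The relative disutility of that type grows at every step. The last agents of the chains then make incompatible demands on one further agent.

**Theorem 4.** *Let $1\le\alpha<\Delta$ and let $k\ge0$ be an integer. There is an instance of spread $\Delta$ with no nearly feasible $\alpha$-EF$k$ allocation and no feasible $\alpha$-EF fractional allocation. The number of agents depends only on $\alpha$ and $\Delta$, and the housekeeper has disutility $1$ for every chore.*

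*Proof.* Choose $\beta\in(\alpha,\Delta)$ and an integer $r>2\alpha$. Put $\gamma_h=(\Delta/\beta)^h$, and choose $L$ with $\gamma_L\ge r$. Choose a positive integer $a_L$ such that
$$a_L-k>\frac{2\alpha}r(a_L+1).\tag{7}$$
For $h=L,\dots,1$, choose an integer $a_{h-1}$ such that
$$a_{h-1}\Big(\frac1\alpha-\frac1\beta\Big)-k-1\ge a_h.\tag{8}$$

There are $r$ types of chores. For each $t\in[r]$ and $h\in[L]$, there is an agent $(t,h)$ with budget $a_{h-1}\gamma_{h-1}/\beta$. For her, chores of type $t$ have size $\gamma_{h-1}/\beta$ and disutility $\gamma_h$. All other chores have size and disutility $1$. Her densities are therefore $\Delta$ and $1$.

One final agent has budget $a_L$, and size and disutility $1$ for every chore. We also refer to the housekeeper as $(t,0)$, for every $t$; this is consistent with $\gamma_0=1$. The agents can hold only a bounded number of chores in a nearly feasible allocation. We include enough copies that the housekeeper must hold at least $a_0$ of each type.

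Suppose that a nearly feasible allocation is $\alpha$-EF$k$. We show by induction on $h$ that $(t,h)$ holds at least $a_h$ chores of type $t$. This holds for $h=0$.

For $h\ge1$, take $a_{h-1}$ chores of type $t$ from the bundle of $(t,h-1)$. They exactly fit the budget of $(t,h)$. Suppose that $(t,h)$ holds $x$ chores of type $t$. By near feasibility, she holds at most $a_{h-1}\gamma_{h-1}/\beta+1$ other chores. Fairness requires
$$(a_{h-1}-k)\gamma_{h-1}\le\alpha\Big(x\gamma_{h-1}+\frac{a_{h-1}\gamma_{h-1}}\beta+1\Big).$$
Dividing by $\alpha\gamma_{h-1}$ and using (8) gives $x\ge a_h$.

The final agent holds at most $a_L+1$ chores, so she holds at most $(a_L+1)/r$ of some type $t$. Agent $(t,L)$ holds $a_L$ chores of this type, and they fit the final agent's budget. Hence
$$(a_L-k)\gamma_L\le\alpha\Big(\frac{a_L+1}r\gamma_L+a_L+1\Big)\le\frac{2\alpha}r(a_L+1)\gamma_L,$$
contradicting (7).

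A feasible $\alpha$-EF fractional allocation would satisfy the same inequalities, with numbers of chores replaced by total shares. $\square$

In particular, without a bound on the spread, no constants $\alpha$ and $k$ work for all instances. This contrasts with goods, for which exact EFX allocations exist under the same constraints [2].

## 6 The Optimal Factor for Divisible Chores

For divisible chores, the extra chore in Theorem 2 vanishes in the limit.

**Theorem 5.** *Every instance of spread $\Delta$ has a feasible $\Delta$-EF fractional allocation that minimizes the housekeeper's disutility among feasible fractional allocations. If $\Delta=1$, it can also be chosen so that no fractional allocation dominates it. For $\Delta>1$, the factor $\Delta$ cannot be improved.*

*Proof.* Cut each chore into $N$ equal pieces, where $N$ is large enough that every piece fits every budget. Apply Proposition 1 with $k=1$ and $T_i=B_i$. The box of wages in its proof can be chosen independently of $N$.

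Let $N\to\infty$ along a subsequence on which the wages and the induced fractional allocations converge. We may assume that $F$, and the alternative in (c) for each pair, are constant along it. The limit $\mathcal X$ is supported by positive wages $w$, with all chores eligible for everyone. By (a), it is feasible.

Consider $Y\le X_i$ with $s_j(Y)\le B_j$. The limits of (c1) and (c2) both give $s_i(Y)\le s_i(X_i)\le s_i(X_j)$. The limit of (c3) gives
$$w_is_i(Y)=p(Y)\le w_jB_j\le w_is_i(X_j).$$
By Lemma 1, $\mathcal X$ is $\Delta$-EF.

If $F\ne[n]$, then (b) leaves the housekeeper with nothing. Otherwise, every budget is exhausted, and the calculation in (3) shows that her disutility is minimal. If $\Delta=1$, then $\mathcal X$ minimizes a sum of disutilities with positive weights, so it is not dominated. Tightness follows from Theorem 4. $\square$

## 7 Conclusion

For chores with positive additive subjective sizes and disutilities, the spread $\Delta$ is the threshold for approximate envy-freeness under budget constraints. Every factor $(1+\varepsilon)\Delta$ can be achieved efficiently with $O(1/\varepsilon)$ removals, and no factor below $\Delta$ can be guaranteed for all numbers of agents. The factor $\Delta$ itself is attained for divisible chores, and for indivisible chores when budgets may be exceeded by one chore.

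The main remaining question is whether a feasible $\Delta$-EF$k$ allocation always exists for some constant $k$. For $\Delta=1$ and $k=1$, this asks for exact EF1 [7] under strict budgets. Theorem 1 gives a factor of $2$ there, and Remark 1 shows that a positive answer must give up fPO. It would also be interesting to determine the best factor for a fixed number of agents, since our lower bound uses more agents as $\alpha$ approaches $\Delta$.

## References

1. Barman, S., Khan, A., Shyam, S., Sreenivas, K.V.N.: Finding fair allocations under budget constraints. In: AAAI (2023)
2. Barman, S., Khan, A., Shyam, S., Sreenivas, K.V.N.: Guaranteeing envy-freeness under generalized assignment constraints. In: EC (2023). arXiv:2305.01339
3. Barman, S., Krishnamurthy, S.K.: On the proximity of markets with integral equilibria. In: AAAI (2019)
4. Bogomolnaia, A., Moulin, H., Sandomirskiy, F., Yanovskaya, E.: Competitive division of a mixed manna. Econometrica 85(6) (2017)
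5. Boodaghians, S., Chaudhury, B.R., Mehta, R.: Polynomial time algorithms to find an approximate competitive equilibrium for chores. In: SODA (2022)
6. Budish, E., Che, Y.-K., Kojima, F., Milgrom, P.: Designing random allocation mechanisms: theory and applications. American Economic Review 103(2) (2013)
7. Budish, E.: The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. Journal of Political Economy 119(6) (2011)
8. Elkind, E., Igarashi, A., Teh, N.: Fair division of chores with budget constraints. In: SAGT, pp. 55–71 (2024). arXiv:2410.23979
9. Garg, J., Murhekar, A., Qin, J.: Constant-factor EFX exists for chores. In: STOC (2025). arXiv:2407.03318
10. Hu, T., Mei, L., Zhang, G.: Computing EF1 allocations under budget constraints in polynomial time. arXiv:2611.12740 (2026)
11. Lenstra, J.K., Shmoys, D.B., Tardos, É.: Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming 46 (1990)
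12. Lim, E., Teh, N.: Computing feasible EF1 allocations under generalized assignment constraints. arXiv:2611.34488 (2026)
13. Mahara, R.: Existence of fair and efficient allocation of indivisible chores. In: SODA (2026). arXiv:2507.09544
14. Murhekar, A.: A polynomial-time algorithm for constant-factor EFX allocations of chores. arXiv:2611.21387 (2026)
15. Shah, N.: Computing fair and efficient allocations of indivisible chores is PPAD-complete. arXiv:2612.40895
16. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Mathematical Programming 62 (1993)
17. Wu, X., Li, B., Gan, J.: Budget-feasible maximum Nash social welfare is almost envy-free. In: IJCAI (2021)
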